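# Noise Limits of Algebraic Set Membership Identification of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many subsystems can be told apart by the rank test underlying algebraic, moments-based identification of switched ARX systems. Let $\rho$ be the ratio of the smallest separation between subsystems to the noise bound. Our main result shows that, for regressors bounded in amplitude or in energy, the worst case answer is of order $\rho^{2/3}$. On any long enough record that samples each of the $s$ subsystems densely in the regressor ball, the test detects at least a constant times $\min\{s,\rho^{2/3}\}$ of them. Conversely, there are switched FIR systems of order at most $2s$ for which it detects only $O(\rho^{2/3})$, for every bounded input, switching sequence, admissible noise and record length. For $\ell_q$ bounds with $q<2$ the exponent is $q/(q+1)$, up to a logarithmic factor. We then turn to the case where $s$ is known. Long dense records determine the parameters to within four times the noise bound as soon as $\rho\ge 8s$. Yet, on such records from our examples, if $8s\le\rho\le cs^{3/2}$, no global solution of the nonconvex rank minimization problem has the polynomial of a switched linear model in its null space. Finally, $\rho>2s(s-1)$ makes long dense records robustly persistently exciting, and for $\ell_1$ bounded regressors this condition is optimal up to a logarithmic factor.

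*Key words:* Switched systems, set membership identification, Veronese map, lower bounds.

## 1 Introduction and Motivation

Noiseless data from a system that switches among $s$ linear subsystems lie on $s$ hyperplanes, hence on a hypersurface of degree $s$. The algebraic method of Vidal *et al.* [11,7] finds this hypersurface in the null space of a Veronese data matrix and then factors it. Ozay, Lagoa and Sznaier [9] extended the method to unknown but bounded noise. They search for an admissible noise sequence that makes the matrix rank deficient, and prove that this search is equivalent to one over moment sequences. Their consistency theorem assumes *robust persistence of excitation*, meaning that no admissible noise produces a null space of dimension two or more. They observe that this holds for small enough noise, without saying how small. For unknown $s$, they suggest raising the degree until the rank drops.

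The excitation needed to identify switched systems has been studied for noiseless data in [10,8]. With noise, [1] gives error bounds for a nonconvex estimator in terms of the richness of the data, and [4] makes the algebraic method consistent by using statistical information about the noise. These works do not address what is lost, under a noise bound alone, when a union of hyperplanes is relaxed to an arbitrary hypersurface. Without noise and with enough data nothing is lost, since a hypersurface of degree $d$ contains at most $d$ hyperplanes. With noise, the question is how many hyperplanes can lie *close* to it.

In this paper we answer that question. Let $\rho$ be the ratio of subsystem separation to noise level, for regressors bounded in amplitude or energy. We construct a hypersurface of degree $O(\rho^{2/3})$ that passes within the noise level of arbitrarily many hyperplanes, in dimension proportional to their number, and we prove a matching lower bound on the degree. As a consequence, the algebraic method can need $\rho$ of order $s^{3/2}$, whereas exact set membership identification from dense data needs only $\rho\ge8s$. This loss is present before any heuristic for rank is applied.

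The closest geometric result that we know of is due to Glazyrin, Karasev and Polyanskii [3]. They show that the Euclidean unit ball has a point at distance at least $1/d$ from any hypersurface of degree $d$, with concentric spheres as an extremal example. Nested cones, the homogeneous analogue of these spheres, give degree $O(\rho)$ in our problem. The exponent $2/3$ requires a different construction, based on truncated products.

Section 2 collects notation and two known theorems. Section 3 states the problem and proves the two bounds. Section 4 draws the consequences for known $s$, Section 5 gives explicit examples, and Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

For $q\in[1,\infty]$, $\mathcal B_q$ is the closed unit ball of $\|\cdot\|_q$ in $\mathbb R^n$, and $q'$ is the conjugate exponent. We set
$$r\doteq\min\{q,2\},\qquad \beta\doteq\frac r{r+1}.$$
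The standard basis vectors are $\mathbf e_i$. A *form* is a real homogeneous polynomial, and $\nu_d$ is the Veronese map, which lists all monomials of degree $d$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Planks and Subspaces of $\ell_p$

**Fact 1** (Ball [2]) *If finitely many planks $\{\mathbf x:|\mathbf a_j^T\mathbf x|\le h_j\}$, with $\mathbf a_j\ne0$, cover $\mathcal B_q$, then $\sum_jh_j/\|\mathbf a_j\|_{q'}\ge1$.*

**Fact 2** (Lewis [6]; see also [5]) *Let $1\le p<\infty$. Every $k$-dimensional subspace of $\ell_p^n$ is linearly isometric to a subspace of $L_p(\mu)$, with $\mu$ a finitely supported probability measure, that has a basis $f_1,\dots,f_k$ orthonormal in $L_2(\mu)$ and satisfying $\sum_lf_l^2\equiv k$.*

## 3 Resolution of the Rank Test

Consider a switched ARX system with $s\ge2$ distinct subsystems,
$$y_t=\boldsymbol\theta_{\sigma_t}^T\mathbf x_t+\eta_t,\qquad|\eta_t|\le\epsilon,\qquad t=1,2,\dots\tag{1}$$
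Here $\mathbf x_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c}]^T\in\mathbb R^n$, the mode $\sigma_t\in\{1,\dots,s\}$ is not observed, and $\epsilon>0$. The system is FIR if $n_a=0$. Fix $q$ and define
$$\Delta\doteq\min_{i\ne j}\|\boldsymbol\theta_i-\boldsymbol\theta_j\|_{q'},\qquad\rho\doteq\Delta/\epsilon.$$
Thus, for any two subsystems, some regressor in $\mathcal B_q$ makes their outputs differ by at least $\Delta$. The cases $q=\infty$ and $q=2$ are amplitude and energy bounds.

**Definition 1** *An infinite record of* (1) *is* bounded *if $\mathbf x_t\in\mathcal B_q$ for all $t$. It is* dense *if, for every $i$, the closure of $\{\mathbf x_t:\sigma_t=i\}$ contains $\mathcal B_q$.*

Every FIR system has records with both properties. For instance, apply as input each vector of a countable dense subset of $\mathcal B_q$ infinitely often, with $n$ zeros between successive vectors. The record is bounded, and it is almost surely dense if the modes are i.i.d. with positive probabilities.

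Call $\boldsymbol\zeta\in\mathbb R^T$ admissible if $\|\boldsymbol\zeta\|_\infty\le\epsilon$. Let $\mathbf V_{d,T}(\boldsymbol\zeta)$ have rows $\nu_d(y_t-\zeta_t,\mathbf x_t)^T$, $t\le T$. Its right null space $\mathcal N_{d,T}(\boldsymbol\zeta)$ is the space of forms $p(y,\mathbf x)$ of degree $d$ that vanish at these $T$ points. Problem (18) of [9] is
$$\text{minimize }\operatorname{rank}\mathbf V_{s,T}(\boldsymbol\zeta)\quad\text{subject to }\|\boldsymbol\zeta\|_\infty\le\epsilon.\tag{2}$$
Let $\kappa_T$ be the dimension of the null space at an optimum. Robust persistence of excitation [9, Definition 4] is the condition $\kappa_T\le1$.

The number of subsystems detected by the rank test [9, Remark 2] is
$$d_T\doteq\min\{d:\mathcal N_{d,T}(\boldsymbol\zeta)\ne\{0\}\text{ for some admissible }\boldsymbol\zeta\}.$$
By [9, Theorem 2], the moments formulation gives the same number. The sequence $d_T$ is nondecreasing and at most $s$, so it is eventually equal to a constant $d_\infty$.

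**Problem 1** *Determine how small $d_\infty$ can be on a dense record, in terms of $s$ and $\rho$.*

**Problem 2** *Determine for which $\rho$ robust persistence of excitation can be achieved, and what* (2) *returns when it fails.*

### 3.1 Geometric formulation

**Definition 2** *A form $p$* tracks *the system if, for every $\mathbf x\in\mathcal B_q$ and every $i$, the polynomial $p(\cdot,\mathbf x)$ vanishes somewhere in $J_i(\mathbf x)\doteq[\boldsymbol\theta_i^T\mathbf x-2\epsilon,\ \boldsymbol\theta_i^T\mathbf x+2\epsilon]$. The least degree of a nonzero tracking form is denoted by $d_*$.*

**Lemma 1** *Let the record be dense. Suppose that, along a sequence $T\to\infty$, there are admissible $\boldsymbol\zeta_T$ and $k$-dimensional subspaces $\mathcal L_T\subseteq\mathcal N_{d,T}(\boldsymbol\zeta_T)$, $k\ge1$, converging to $\mathcal L$. Then the greatest common divisor $g$ of the forms in $\mathcal L$ tracks the system.*

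*Proof:* Fix $t$. The members of $\mathcal L_T$, $T\ge t$, have a common zero in the compact set $J_{\sigma_t}(\mathbf x_t)\times\{\mathbf x_t\}$, so those of $\mathcal L$ do too. By density and compactness, they have a common zero in $J_i(\mathbf x)\times\{\mathbf x\}$ for every $i$ and $\mathbf x\in\mathcal B_q$.

Let $gh_1,\dots,gh_k$ be a basis of $\mathcal L$. By Gauss's lemma the $h_l$ have no common factor in $\mathbb R(\mathbf x)[y]$. Hence $\sum_la_lh_l=b(\mathbf x)$ for some polynomials $a_l$ and $b\ne0$. It follows that $g$ vanishes at every common zero of $\mathcal L$ with $b(\mathbf x)\ne0$. Such $\mathbf x$ are dense in $\mathcal B_q$, and taking limits once more completes the proof. □

**Proposition 1** *For every record and every $T$,*
$$\kappa_T\ge\binom{n+s-d_\infty}{n}.$$
*If the record is dense, then $d_\infty\ge d_*$ and, for all large $T$,*
$$\kappa_T\le\binom{n+s-d_*}{n}.$$

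*Proof:* Multiplying a null vector of degree $d_T\le d_\infty$ by all forms of degree $s-d_T$ gives the first bound. Since Grassmannians are compact, Lemma 1 with $k=1$ and $d=d_\infty$ gives $d_\infty\ge d_*$. If $\kappa_T\ge k$ infinitely often, Lemma 1 gives a $k$-dimensional space of forms of degree $s$ with a common factor of degree at least $d_*$. This yields the last bound. □

### 3.2 A lower bound on the number of detected subsystems

The following lemma, proved in Appendix A, finds one regressor that separates many subsystems at once.

**Lemma 2** *Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ be pairwise at least $\Delta$ apart in $\|\cdot\|_{q'}$, and let $h>0$. There is $\mathbf x\in\mathcal B_q$ such that at least $m-\frac{13}4hm^{2+1/r}/\Delta$ of the numbers $\boldsymbol\theta_i^T\mathbf x$ are pairwise more than $h$ apart.*

**Theorem 1** *For every system* (1) *and every integer $1\le m\le s$,*
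$$d_*\ge m-13\,m^{2+1/r}/\rho.\tag{3}$$
*In particular, $d_*\ge c\min\{s,\rho^\beta\}$. Moreover, $d_*=s$ if $\rho>2s(s-1)$. The same conclusions hold for $d_\infty$ on every dense record.*

*Proof:* Suppose that at some $\mathbf x\in\mathcal B_q$ there are $k$ numbers $\boldsymbol\theta_i^T\mathbf x$ pairwise more than $4\epsilon$ apart. This persists under small changes of $\mathbf x$. Given a nonzero tracking form $p$, we may therefore assume that $p(\cdot,\mathbf x)\not\equiv0$. This polynomial has roots in $k$ disjoint intervals, so $d_*\ge k$.

Lemma 2 with $h=4\epsilon$ now gives (3). If $\rho\ge26$, the choice $m=\min\{s,\lfloor(\rho/26)^\beta\rfloor\}$ gives $d_*\ge m/2$. If $\rho<26$, the bound $d_*\ge1$ suffices.

If $\rho>2s(s-1)$, then $\binom s2\,4\epsilon/\Delta<1$. By Fact 1 the planks $|(\boldsymbol\theta_i-\boldsymbol\theta_j)^T\mathbf x|\le4\epsilon$ do not cover $\mathcal B_q$, so we may take $k=s$. The last claim follows from Proposition 1. □

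### 3.3 A matching construction

The argument above counts roots at a single regressor. We show next that one form can attain this count, up to a constant factor when $q\ge2$, at all regressors simultaneously.

Say that a real polynomial *$\delta$-brackets* a number $a$ if it has a root in $[a-\delta,a]$ and a root in $[a,a+\delta]$. The key step, proved in Appendix B, brackets all large coordinates of a vector, with a degree that does not depend on the dimension.

**Lemma 3** *Let $r\in[1,2]$, $A\ge1$ and $s\ge1$. There is a form $Q(y,\mathbf v)$ on $\mathbb R\times\mathbb R^s$, of degree at most $CA$ and with $Q(1,0)\ne0$, with the following property. If $\|\mathbf v\|_r\le1$ and $|v_i|\ge A^{-1/r}$, then $Q(\cdot,\mathbf v)$ $A^{-1-1/r}$-brackets $v_i$.*

The small coordinates can be covered by cones. For $\rho\ge1$, define
$$D_q(\rho)\doteq\begin{cases}\rho^{2/3},&q\ge2,\\ (\rho\log(e\rho))^{q/(q+1)},&1\le q<2.\end{cases}$$

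**Lemma 4** *For $\rho\ge1$ there is a form $P(y,\mathbf v)$ on $\mathbb R\times\mathbb R^s$, of degree at most $CD_q(\rho)$ and with $P(1,0)\ne0$, such that $P(\cdot,\mathbf v)$ $(1/\rho)$-brackets every coordinate of $\mathbf v$ whenever $\|\mathbf v\|_r\le1$.*

*Proof:* Put $\delta=1/\rho$. We take $P=QG$, with $Q$ from Lemma 3 and with $A$ and $G$ as follows.

If $r=2$, let $A=\delta^{-2/3}$ and
$$G=y\prod_{k=1}^{\lceil A\rceil}\big(y^2-k^2\delta^2\|\mathbf v\|_2^2\big).$$
When $\|\mathbf v\|_2=1$, $G$ $\delta$-brackets every number of modulus at most $A\delta=A^{-1/2}$, and $Q$ $\delta$-brackets the remaining coordinates. Homogeneity covers $0<\|\mathbf v\|_2<1$, and the factor $y$ covers $\mathbf v=0$.

If $r<2$, let $L=\log(e/\delta)$, $A=(L/\delta)^\beta$ and $a=A^{-1/r}$. Then $a/A=\delta/L\le\delta$, so $Q$ handles the coordinates with $|v_i|\ge a$. Let $\lambda=1+\delta/a=1+L/A$, $K=\lceil L/\log\lambda\rceil$, and
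$$G=y\prod_{k=0}^{K}\big(y^2-\lambda^{-2k}\|\mathbf v\|_2^2\big).$$
Since $L\le2\delta^{-1/2}\le2A$, we have $K\le1+L+A\le4A$. The roots $g_k=\lambda^{-k}\|\mathbf v\|_2$ satisfy $g_0\ge|v_i|$ and $g_K\le\delta$. If $|v_i|<a$, then $|v_i|$ lies either in $[0,g_K]$ or in some $[g_{k+1},g_k]$, whose length is $g_{k+1}\delta/a\le\delta$. The roots are symmetric about zero, so $G$ $\delta$-brackets $v_i$. □

**Theorem 2** *For every $q\in[1,\infty]$, $s\ge2$, $\epsilon>0$ and $\rho\ge1$, there is an FIR system* (1) *with $s$ subsystems, order $n\le2s$ and separation $\Delta=\rho\epsilon$, such that every bounded record satisfies*
$$d_\infty\le CD_q(\rho).$$

*Proof:* For $q\le2$, let $n=s+1$ and
$$\boldsymbol\theta_i=\mathbf e_n+2^{-1/q'}\Delta\,\mathbf e_i.$$
For $q>2$, let $N\in[s,2s)$ be a power of two, and let $\mathbf h_1,\dots,\mathbf h_s$ be distinct rows of an $N\times N$ Hadamard matrix. Set $n=N+1$ and
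$$\boldsymbol\theta_i=\mathbf e_n+2^{-1/q}N^{-1/q'}\Delta\,(\mathbf h_i,0).$$
Two Hadamard rows differ in $N/2$ places, so in both cases all pairwise distances equal $\Delta$.

Define $v_i(\mathbf x)=(\boldsymbol\theta_i-\mathbf e_n)^T\mathbf x/\Delta$. Then $\|\mathbf v(\mathbf x)\|_r\le1$ on $\mathcal B_q$. This is immediate for $q\le2$. For $q>2$, orthogonality and Hölder's inequality give $\|\mathbf v\|_2\le N^{-1/q'}N^{1/2}N^{1/2-1/q}=1$.

With $P$ from Lemma 4, let
$$p(y,\mathbf x)=P\big((y-x_n)/\Delta,\ \mathbf v(\mathbf x)\big).$$
This form is nonzero because $P(1,0)\ne0$. On a bounded record, $p(\cdot,\mathbf x_t)$ $\epsilon$-brackets $\boldsymbol\theta_{\sigma_t}^T\mathbf x_t$. The root on the same side as $y_t$ is within $\epsilon$ of $y_t$. Hence, for every $T$, $p$ is a null vector for some admissible $\boldsymbol\zeta$. □

Theorems 1 and 2 solve Problem 1 for $q\ge2$. For $\rho\ge1$, the least value of $d_\infty$, over all orders, systems and bounded dense records, is
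$$\Theta\big(\min\{s,\rho^{2/3}\}\big),$$
with constants independent of $q$. For $q<2$ the two bounds agree up to a factor $O((\log e\rho)^\beta)$.

**Remark 1** *These systems satisfy the structural hypotheses of* [9]*. The last coefficient of each subsystem is $1$, so its numerator and denominator are coprime. The normals $(1,-\boldsymbol\theta_i)$ are linearly independent, so the arrangement is transversal.*

## 4 Identification with a Known Number of Subsystems

The consistency set $\mathcal T_T$ consists of the models $(\boldsymbol\phi_1,\dots,\boldsymbol\phi_s)$ such that $\min_j|y_t-\boldsymbol\phi_j^T\mathbf x_t|\le\epsilon$ for all $t\le T$. To compare it with the solutions of (2), we first show that products of linear forms are much more rigid than general forms.

**Lemma 5** *Let $\rho\ge8s$. If a product of $d\le s$ nonzero linear forms tracks the system, then $d=s$ and, up to scaling and order, its factors are $y-\boldsymbol\phi_i^T\mathbf x$ with $\|\boldsymbol\phi_i-\boldsymbol\theta_i\|_{q'}\le3\epsilon$.*

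*Proof:* Scale the factors that involve $y$ to be $y-\boldsymbol\phi_j^T\mathbf x$. For each $i$, the planks $|(\boldsymbol\theta_i-\boldsymbol\phi_j)^T\mathbf x|\le2\epsilon$ cover $\mathcal B_q$ outside the zero sets of the other factors. Being closed, they cover all of $\mathcal B_q$. By Fact 1,
$$\sum_j\frac{2\epsilon}{\|\boldsymbol\theta_i-\boldsymbol\phi_j\|_{q'}}\ge1,\tag{4}$$
where a term with zero denominator is read as $+\infty$.

Thus some $\boldsymbol\phi_j$ is within $2s\epsilon\le\Delta/4$ of $\boldsymbol\theta_i$. Different $i$ require different $j$. Hence there are exactly $s$ such factors, and we may label them so that $j=i$. The terms of (4) with $j\ne i$ then add up to at most $2s\epsilon/(3\Delta/4)\le1/3$. The remaining term is at least $2/3$, which is the claim. □

**Theorem 3** *Let the record be dense and $\rho\ge8s$. The following hold for all large $T$.*

*(i) Every model in $\mathcal T_T$ satisfies $\max_i\|\boldsymbol\phi_i-\boldsymbol\theta_i\|_{q'}\le4\epsilon$, after relabeling.*

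*(ii) If $d_\infty<s$, then for every global minimizer $\boldsymbol\zeta$ of* (2)*, the space $\mathcal N_{s,T}(\boldsymbol\zeta)$ contains no product of $s$ nonzero linear forms.*

*Proof:* Suppose that (i) fails for infinitely many $T$. Each offending model gives a null vector $\prod_j(y-\boldsymbol\phi_j^T\mathbf x)$ for some admissible $\boldsymbol\zeta$. Scale its factors to unit norm and pass to a subsequence along which they converge. By Lemma 1 the limit tracks the system. By Lemma 5 the parameters converge to vectors within $3\epsilon$ of the true ones, a contradiction.

Suppose that (ii) fails for infinitely many $T$. By Proposition 1, $\kappa_T\ge n+1\ge2$, so each offending product lies in a two-dimensional subspace $\mathcal L_T$ of the null space. Pass to a subsequence along which $\mathcal L_T$ and the normalized factors converge. The limit $\mathcal L$ contains a nonzero product of linear forms, so its greatest common divisor $g$ is also such a product. Since $\dim\mathcal L=2$, we have $\deg g<s$. By Lemma 1, $g$ tracks the system, contradicting Lemma 5. □

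Combining these results gives the following answer to Problem 2.

**Corollary 1** *Let $R_q(s)=s^{3/2}$ for $q\ge2$, and $R_q(s)=s^{1+1/q}/\log s$ for $q<2$. There is an absolute constant $c>0$ such that:*

*(i) For any system with $\rho>2s(s-1)$, every dense record is robustly persistently exciting for all large $T$.*

*(ii) For the system of Theorem 2 with $1\le\rho\le cR_q(s)$, no bounded record is robustly persistently exciting, for any $T$.*

*(iii) For the system of Theorem 2 with $8s\le\rho\le cR_q(s)$, on every bounded dense record and for all large $T$, all consistent models are within $4\epsilon$ of the true one, but no global minimizer of* (2) *has a nonzero product of linear forms in its null space.*

*Proof:* Part (i) follows from Theorem 1 and Proposition 1. For small enough $c$, the condition $\rho\le cR_q(s)$ makes the bound of Theorem 2 smaller than $s$. Parts (ii) and (iii) then follow from Proposition 1 and Theorem 3. □

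The range in (iii) is nonempty for all large $s$. For $q=1$, parts (i) and (ii) place the worst case threshold between $cs^2/\log s$ and $2s^2$.

**Remark 2** *These results do not contradict the consistency theorem of* [9]*. They limit the noise levels at which its hypothesis can hold. Part (iii) concerns* (2)*. The moments problem of* [9] *has optimal nullity at least $\kappa_T$, so under the assumptions of (ii) it does not single out a polynomial either.*

## 5 Illustrative Examples

For $q=2$ the system of Theorem 2 is a channel with one fixed path and one path whose delay switches:
$$y_t=u_{t-s-1}+\gamma\,u_{t-\sigma_t}+\eta_t,\qquad\gamma=\Delta/\sqrt2.\tag{5}$$

### 5.1 The threshold for a switching delay

The regressor with $x_i=i/s^{3/2}$ for $i\le s$ and $x_n=0$ lies in $\mathcal B_2$. Its outputs are pairwise more than $4\epsilon$ apart when $\rho\ge6s^{3/2}$. The root count in the proof of Theorem 1 then gives $d_*=s$, so long dense records are robustly persistently exciting. Together with Corollary 1(ii), this shows that the threshold for (5) is of order exactly $s^{3/2}$.

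### 5.2 An example with small constants

The constant in Lemma 3 is large, but cones alone already cause failure at moderate sizes. Let $\gamma=9\epsilon$ and $z=y-x_n$. The form
$$z\prod_{k=1}^9\Big(z^2-k^2\epsilon^2\sum_{i\le s}x_i^2\Big)$$
$\epsilon$-brackets every output on $\mathcal B_2$. Hence $d_\infty\le19$ on bounded records, for every $s$.

Suppose now that a product of $d<s$ linear forms tracks (5), and define $\boldsymbol\phi_j$ as in Lemma 5. The subspace $\{\mathbf x:x_n=0,\ \boldsymbol\phi_j^T\mathbf x=0\ \forall j\}$ has dimension at least $s-d$. Its orthogonal projector therefore has a diagonal entry of at least $1-d/s$. So the subspace contains a unit vector with $x_i^2\ge1-d/s$ for some $i\le s$. The plank covering in the proof of Lemma 5 forces $9\epsilon|x_i|\le2\epsilon$, and thus $d\ge77s/81$.

For $s=20$, no product of fewer than $s$ linear forms tracks the system. This is the only consequence of $\rho\ge8s$ used in proving Theorem 3(ii), so its conclusion holds here on bounded dense records. For $s=1000$, the same limiting argument shows that a long bounded dense record needs at least $951$ subsystems, while the rank test reports at most $19$.

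## 6 Conclusions

This paper measured the loss incurred by relaxing a union of hyperplanes to a hypersurface under bounded noise. For dense records with amplitude or energy bounded regressors, the worst case number of subsystems detected by the rank test is of order $\min\{s,\rho^{2/3}\}$. Consequently, for large $s$ there is a wide range of noise levels at which the data identify the system, but exact rank minimization can return no switched model.

Three questions are left open. For $q>1$, inequality (3) shows that all but a vanishing fraction of the subsystems are detected when $\rho/s^{1+1/r}\to\infty$, but for general systems we have proved that every one is detected only when $\rho>2s(s-1)$. For $q<2$ a logarithmic gap remains. Finally, the statements about dense records rest on compactness and give no bound on the record length.

## A Proof of Lemma 2

We choose a random functional and delete one point from each pair that it fails to separate.

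Assume first that $q>1$. Apply Fact 2, with $p=q'$, to the span of the $\boldsymbol\theta_i$, whose dimension is $k\le m$. Put $\mathbf u=k^{-1/2}(f_1,\dots,f_k)$, so that $\|\mathbf u\|_2\equiv1$ and $\int\mathbf u\mathbf u^Td\mu=\mathbf I/k$. For a standard Gaussian vector $\mathbf g\in\mathbb R^k$, define
$$\Lambda(f)=\frac2\pi\int f\arctan(\mathbf g^T\mathbf u)\,d\mu.$$
Since $|\Lambda(f)|\le\|f\|_{L_p}$, the Hahn–Banach theorem shows that each realization of $\Lambda$ acts on the span as $\boldsymbol\theta\mapsto\boldsymbol\theta^T\mathbf x$ for some $\mathbf x\in\mathcal B_q$.

Let $f=\sqrt k\,\mathbf b^T\mathbf u$ correspond to a difference $\boldsymbol\theta_i-\boldsymbol\theta_j$. Then $\|f\|_{L_2}=\|\mathbf b\|_2$ and $\|f\|_{L_\infty}\le\sqrt k\|\mathbf b\|_2$. By monotonicity of norms if $p\le2$, and by interpolation if $p>2$,
$$\Delta\le\|f\|_{L_p}\le k^{1/r-1/2}\|\mathbf b\|_2.\tag{A.1}$$

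Write $\hat{\mathbf b}=\mathbf b/\|\mathbf b\|_2$ and $\mathbf g=\mathbf g_\perp+t\hat{\mathbf b}$, with $\mathbf g_\perp$ orthogonal to $\hat{\mathbf b}$. The measure $d\mu'=k(\hat{\mathbf b}^T\mathbf u)^2d\mu$ is a probability measure, and $Z=\int(\mathbf g_\perp^T\mathbf u)^2d\mu'$ has mean at most $1$. By Jensen's inequality,
$$\frac{\partial\Lambda(f)}{\partial t}=\frac{2\|\mathbf b\|_2}{\pi\sqrt k}\int\frac{d\mu'}{1+(\mathbf g^T\mathbf u)^2}\ \ge\ \frac{2\|\mathbf b\|_2}{\pi\sqrt k}\cdot\frac1{1+2Z+2t^2}.$$
Also, $(2\pi)^{-1/2}e^{-t^2/2}(1+2Z+2t^2)\le1+Z$ for all $t$. Hence, given $\mathbf g_\perp$, the variable $\Lambda(f)$ has density at most $\pi\sqrt k(1+Z)/(2\|\mathbf b\|_2)$. Averaging over $\mathbf g_\perp$ and using (A.1) gives
$$\Pr\{|\Lambda(f)|\le h\}\le2\pi hm^{1/r}/\Delta.$$
Some realization therefore has at most $\pi hm^{2+1/r}/\Delta$ pairs at distance at most $h$. Deleting one point from each proves the lemma, with $\pi$ in place of $13/4$.

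For $q=1$, choose $\tilde q>1$ such that $\chi=n^{1-1/\tilde q}\le13/(4\pi)$. The points remain $\Delta$-separated in $\|\cdot\|_{\tilde q'}$. Apply the result just proved with $\tilde q$ and $\chi h$, and divide the resulting vector by $\chi$ to bring it into $\mathcal B_1$. □

## B Proof of Lemma 3

The product $F(w)=\prod_k(1-v_k^2w)$ vanishes at $w=v_i^{-2}$. On the relevant range, truncating it at order $CA$ changes it by only $e^{-cA}$. This can still destroy real roots when many coordinates cluster, because $F$ is then extremely small. We handle clusters with a weighted sum of rotated products. Their phases are aligned by nested intervals, as in the classical treatment of lacunary series [12].

**Step 1: Two auxiliary polynomials.** For $j\ge0$ let $\alpha_j=10^{-2^j}$ and $\tau_j=\alpha_j^3$. Choose $\omega_j=e^{\mathrm i\varphi_j}$ with $0<\varphi_j<\pi/3$ and $|1-\omega_j|=\tau_j$. Define
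$$E_j(w)=\prod_k(1-\omega_jv_k^2w).$$
Let $J$ be the least index with $32A\alpha_J\le1$, and set
$$\lambda_0=1,\qquad\lambda_{j+1}=5\lambda_j\exp\big(32A\alpha_j\log(1/\tau_j)\big).$$
Since $J\le CA$ and $\sum_j\alpha_j\log(1/\tau_j)<\infty$, we have $\lambda_J\le e^{CA}$. Put $\mu_0=e^{-48A}$, $\mu_1=\mu_0/(30\lambda_J)$, and
$$H_1=F^2-\mu_1^2/2,\qquad H_2=\sum_{j=0}^J\lambda_j\operatorname{Re}E_j,$$
where real parts are taken coefficient by coefficient. In each of $H_1,H_2$, the coefficient of $w^k$ is a form of degree $2k$ in $\mathbf v$, and the constant term is positive.

Let $\|\mathbf v\|_r\le1$ and $W=(3A)^{2/r}$. The inequality $\log(1+t)\le2t^{r/2}$ gives $\prod_k(1+v_k^2|w|)\le e^{12A}$ for $|w|\le2W$. Hence
$$|H_1(w)|,\ |H_2(w)|\le e^{CA}\qquad(w\in\mathbb C,\ |w|\le2W).\tag{B.1}$$
Next, $|1-\omega_0t|\ge1-t\ge e^{-2t}$ for $0\le t\le1/2$, and $|1-\omega_0t|\ge\tau_0\sqrt t\ge1/2000$ for $t>1/2$. In both cases $|1-\omega_0t|\ge\exp(-16t^{r/2})$. Therefore
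$$|E_0(w)|\ge\mu_0\qquad(0\le w\le W).\tag{B.2}$$

Fix $i$ with $S\doteq|v_i|^{-r}\le A$. Write $w=e^\xi$, and let $\xi_0=-2\log|v_i|$ and $\ell=S/A^2\le1$. Let $I$ be either of the intervals $[\xi_0-\ell,\xi_0]$ and $[\xi_0,\xi_0+\ell]$. On $I$ we have $w^{r/2}\le3S$, so $w\le W$.

*Claim: On $I$, at least one of $H_1,H_2$ takes both a value $\ge\mu_1^2/2$ and a value $\le-\mu_1^2/2$.*

Since $F$ vanishes at $\xi_0$, the claim holds for $H_1$ if $|F|>\mu_1$ somewhere on $I$. In Steps 2–4 we assume that $|F|\le\mu_1$ on $I$, and prove the claim for $H_2$.

**Step 2: Phase and modulus.** For each $k$ with $v_k\ne0$, let $t_k=v_k^2e^\xi$ and $z_k=t_k+t_k^{-1}-2\ge0$. Then
$$|1-\omega_jt_k|^2=t_k(z_k+\tau_j^2),\qquad(1-t_k)^2=t_kz_k.$$
Define a smoothed count of the nearby coordinates,
$$M_j(\xi)=\sum_k\frac{\tau_j^2}{z_k+\tau_j^2}.$$
It has the following five properties on $I$.

(P1) $M_j\le6S$. Indeed, the $k$th term is at most $1/(z_k+1)\le\min\{1,4t_k/3\}\le2t_k^{r/2}$.

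(P2) The phase of $E_j$ decreases in $\xi$ at a speed between $M_j/(2\tau_j)$ and $M_j/\tau_j$. Indeed, its derivative is $-\sum_k\sin\varphi_j/(z_k+\tau_j^2)$, and $\tau_j/2\le\sin\varphi_j\le\tau_j$.

(P3) $|M_j'|\le2M_j/\tau_j$. This follows from $|z_k'|=(z_k^2+4z_k)^{1/2}\le z_k+2\sqrt{z_k}\le2(z_k+\tau_j^2)/\tau_j$.

(P4) $\log|E_j/E_{j+1}|\le2M_j\log(1/\tau_j)$. The $k$th factor contributes $\frac12\log\frac{z_k+\tau_j^2}{z_k+\tau_j^4}$ to the left side. If $z_k\ge\tau_j^2$, this is at most $\tau_j^2/(2z_k)\le\tau_j^2/(z_k+\tau_j^2)$. Otherwise it is at most $\log(1/\tau_j)$, while the $k$th term of $M_j$ is at least $1/2$.

(P5) If $M_J\le1/2$, then $|E_J|\le2|F|$. In this case every $z_k\ge\tau_J^2$, so $\log|E_J/F|\le\sum_k\tau_J^2/(2z_k)\le M_J\le1/2$.

**Step 3: Nested intervals.** Fix a sign $\varsigma\in\{-1,1\}$ and let $\ell_j=\alpha_j^2/A$, so that $\ell_{j+1}/\tau_j=\alpha_j/A$. We construct closed intervals $I\supseteq I_0\supseteq\dots\supseteq I_{J+1}$, with $I_j$ of length $\min\{\ell,\ell_j\}$, such that for each $j\le J$ one of the following holds throughout $I_{j+1}$:
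$$\text{(a)}\ \ \varsigma\operatorname{Re}E_j\ge|E_j|/2,\qquad\qquad\text{(b)}\ \ M_j\le16A\alpha_j.$$
Choose $I_0$ arbitrarily. Given $I_j$, there are three cases.

- Suppose $\ell<\ell_j$. Then $S=A^2\ell<A\alpha_j^2$, so (b) holds by (P1) for any choice of $I_{j+1}$.

- Suppose $\ell\ge\ell_j$ and the phase of $E_j$ changes by at least $2\pi$ on $I_j$. Choose $I_{j+1}$ to contain a point where $\varsigma E_j$ is real and positive. By (P1) and (P2), the phase changes on $I_{j+1}$ by at most $6A\ell_{j+1}/\tau_j=6\alpha_j<\pi/3$. So (a) holds.

- Suppose $\ell\ge\ell_j$ and the phase changes by less than $2\pi$ on $I_j$. By (P2), some point of $I_j$ has $M_j\le4\pi\tau_j/\ell_j=4\pi A\alpha_j$. Choose $I_{j+1}$ to contain it. By (P3), $M_j\le4\pi e^{0.2}A\alpha_j\le16A\alpha_j$ on $I_{j+1}$. So (b) holds.

**Step 4: The sign of $H_2$.** Evaluate at a point of $I_{J+1}$. Let $g_j=\lambda_j|E_j|$ and $\Sigma=\sum_{j\le J}g_j$. Let $\Sigma'$ be the sum of the $g_j$ over the indices $j\le J$ for which (a) fails.

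If $j<J$ is such an index, then (b), (P4) and the definition of $\lambda_{j+1}$ give $g_j\le g_{j+1}/5$. If $J$ is such an index, then $M_J\le1/2$, and (P5) gives $g_J\le2\lambda_J\mu_1=\mu_0/15$. Thus $\Sigma'\le\Sigma/5+\mu_0/15$. Since $\Sigma\ge\mu_0$ by (B.2),
$$\varsigma H_2\ \ge\ \frac{\Sigma-\Sigma'}2-\Sigma'\ \ge\ \frac\Sigma5-\frac{\mu_0}{10}\ \ge\ \frac{\mu_0}{10}\ \ge\ \frac{\mu_1^2}2.$$
Both signs $\varsigma$ are allowed, so the claim follows.

**Step 5: Truncation.** Write $H_l=\sum_kh_{l,k}(\mathbf v)w^k$ for $l=1,2$. By (B.1) and Cauchy's estimate, discarding the terms with $k>D$ changes $H_l$ on $[0,W]$ by at most $e^{CA}2^{-D}$. Since $\mu_1\ge e^{-CA}$, this is less than $\mu_1^2/2$ for some integer $D\le CA$ that does not depend on $\mathbf v$ or $s$. Define
$$Q(y,\mathbf v)=\prod_{l=1}^2\ \sum_{k=0}^Dh_{l,k}(\mathbf v)\,y^{2(D-k)}.$$
This is a form of degree $4D$ with $Q(1,0)>0$.

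By the claim, one of the two truncated polynomials changes sign on $I$. Hence $Q(\cdot,\mathbf v)$ vanishes at $y=\operatorname{sign}(v_i)e^{-\xi/2}$ for some $\xi\in I$. This root satisfies
$$|y-v_i|\le|v_i|(e^{\ell/2}-1)\le|v_i|\ell=|v_i|^{1-r}A^{-2}\le A^{-1-1/r}.$$
The two choices of $I$ give roots on the two sides of $v_i$. □
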